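# SWITCHING BETWEEN NEWTON AND SELF-REGULAR DIRECTIONS CAN BEAT EVERY FIXED BARRIER DEGREE

Claude

*Autonomous unpublished manuscript*

## Abstract

Salahi's hybrid adaptive algorithm for linear optimization switches between the Newton direction and a self-regular direction, yet its iteration bound is only that of the pure self-regular method. We ask whether switching can make a real difference. For every large even $n$ we construct a problem with $n$ variables, and a noncentral starting point in the algorithm's neighbourhood, from which the hybrid algorithm divides the duality gap by at least five in every iteration after the first. From the same point, any method that keeps to the direction of a single kernel $\Gamma_{1q}$, $q\ge1$, needs $\Omega(\sqrt n)$ iterations to halve the gap. This includes the Newton direction, and holds for all barrier parameters and all common primal–dual step sizes. On a second problem the classical long-step algorithm takes full steps throughout, while the hybrid algorithm needs $\Omega(\sqrt n)$ iterations.

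## 1. Introduction

With large updates of the barrier parameter, interior point methods (IPMs) based on the Newton direction reduce the duality gap of a linear optimization (LO) problem by a constant factor in $\mathcal O(n)$ iterations [11]. The self-regular (SR) directions of Peng *et al.* [6] depend on a barrier degree $q$, and lower this bound to $\mathcal O(\sqrt n\log n)$ when $q$ is of order $\log n$; see [9] for an adaptive version. Salahi [8] proved the same bound for a hybrid algorithm, which uses the Newton direction unless some product $x_is_i$ is too small.

This bound does not say whether anything is gained by switching. Can the hybrid algorithm be much faster than both methods from which it is built? We show that it can, even when these methods are tuned with full knowledge of the problem.

- On one family of problems the hybrid algorithm reduces the gap at a rate independent of $n$. Every method with a fixed kernel $\Gamma_{1q}$, $q\ge 1$, needs $\Omega(\sqrt n)$ iterations to halve it (Theorem 4.5).
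- On another family the classical long-step algorithm has a rate independent of $n$, and the hybrid algorithm needs $\Omega(\sqrt n)$ iterations to halve the gap (Theorem 4.6).

By the upper bounds just quoted, the order $\sqrt n$ in both statements is best possible up to a factor $\log n$. The first lower bound allows arbitrary barrier parameters and step sizes, and imposes no neighbourhood. It does assume equal primal and dual step sizes. Our starting points are valid inputs for the hybrid algorithm, but they are not on the central path.

The closest earlier work is that of Todd and Ye [10], who showed that a range of long-step Newton methods may need $\Omega(n^{1/3})$ iterations to reduce the gap by a constant factor. Deza *et al.* [3] bent the central path by repeating redundant constraints. With this device, Mut and Terlaky [4] obtained the lower bound $n^{1/2-\delta}$, for any $\delta>0$, for a predictor–corrector method. Allamigeon *et al.* [1] bounded from below the number of segments needed to traverse a wide neighbourhood. These results either concern the Newton direction or apply to all directions alike. We know of no published example in which a combination of directions provably outperforms each of them.

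Our construction borrows the self-dual form from [7] and the use of repeated variables as weights from [3]. It also contains a chain along which each step carries information only a bounded distance. That idea is familiar from lower bounds for first-order methods [5], and the decay estimate we use is of the kind known for inverses of band matrices [2].

We consider the primal–dual pair

$$\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^Ty: A^Ty+s=c,\ s\ge0\},$$

where $A\in R^{m\times n}$ has rank $m$. A feasible point is *strictly feasible* if $x>0$ and $s>0$. Its duality gap is $x^Ts=n\mu_g$.

Section 2 recalls the search directions and the hybrid algorithm. Section 3 constructs the problems, and Section 4 proves the iteration bounds. Two technical proofs are deferred to an appendix.

### 1.1. Conventions

- Products and powers of vectors are componentwise, $\mathbf 1$ is the vector of ones, and $\mathbf e_i$ is a unit vector.
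- $\|\cdot\|$ is the maximum norm or the induced matrix norm.
- The parameter $\tau\ge6$ of the hybrid algorithm is fixed. We choose a small absolute constant $\rho$, then a sufficiently small $\eta$ with $1/\eta$ an integer, and then a sufficiently large $n$.
- In the proofs, constants in $\mathcal O(\cdot)$ may depend on $\tau$ and $\rho$, but not on $\eta$, $n$ or the iteration. A term $o(1)$ tends to zero as $n\to\infty$, uniformly over the iterations, so it may be assumed smaller than $\eta$.

## 2. Search directions and the hybrid algorithm

For $q>1$ let

$$\Gamma_{1q}(t)=\frac{t^2-1}{2}+\frac{t^{1-q}-1}{q-1},$$

and let $\Gamma_{11}(t)=(t^2-1)/2-\log t$. With $p=(q-1)/2$, the direction induced by this kernel is the unique solution of

$$A\Delta x=0,\quad A^T\Delta y+\Delta s=0,\quad s\Delta x+x\Delta s=\mu^{1+p}(xs)^{-p}-xs. \tag{2.1}$$

For $q=1$ it is the Newton direction.

**DEFINITION 1.** A *step* of degree $q\ge1$, target $\mu\ge0$ and size $\alpha>0$ replaces a strictly feasible point $(x,y,s)$ by $(x,y,s)+\alpha(\Delta x,\Delta y,\Delta s)$, where the direction solves (2.1). The only requirement is that the new point be strictly feasible. A *run* is a sequence of consecutive steps, in which $q$, $\mu$ and $\alpha$ may all vary.

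Since $\Delta x^T\Delta s=0$, a step gives

$$\mu_g^+=(1-\alpha)\mu_g+\frac{\alpha\mu^{1+p}}{n}\sum_i(x_is_i)^{-p}\ \ge\ (1-\alpha)\mu_g. \tag{2.2}$$

Put $L=\frac12\log n$. The generalized harmonic mean and the proximity measure of [8] are

$$\mu_h=\Big(\frac1n\sum_i(x_is_i)^{-L}\Big)^{-1/L},\qquad \Phi(x,s,\mu)=\frac n2\Big(\frac{\mu_g}{\mu}-1+\frac{(\mu/\mu_h)^L-1}{L}\Big).$$

The neighbourhood $\mathcal N(n,\tau)$ consists of the strictly feasible points with $\mu_g\le\tau\mu_h$.

**Hybrid adaptive algorithm [8].** Start in $\mathcal N(n,\tau)$ and repeat the following while $x^Ts\ge\epsilon$.

1. Let $\mu_t$ be the smallest root of $\Phi(x,s,\mu)=(\tau-1)n/2$, and put $v=\sqrt{xs/\mu_t}$.
2. Take $q=1$ if $v_{\min}^2\ge e^{-1}(\tau+1/L)^{-1/L}$, and $q=1+\log n$ otherwise.
3. Take the step of degree $q$ and target $\mu_t$ with the largest admissible size.

Here a size is *admissible* if the new point is strictly feasible and $\Phi(x^+,s^+,\mu_t)\le(\tau-1)n/2-K$. The required decrease $K$ is specified in [8, Theorems 4.4 and 4.5]. All we need from its formula is

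$$0\le K\le\|v-v^{-1-2L}\|_2/\log n.$$

**LEMMA 2.1.** *Suppose that $\Phi(x,s,\mu)\le(\tau-1)n/2$ for some $\mu>0$. Then:*

(i) *$(\mu/\mu_h)^L\le1+\tau L$. Consequently $\mu_g\ge(1-o(1))\mu$, and every product $x_is_i$ is at least $(e^{-2}-o(1))\mu$. A value shared by at least $n/3$ of the products is at least $(1-o(1))\mu$.*

(ii) *The root $\mu_t$ exists, $\mu_t\le\mu$, and $(\mu_t/\mu_h)^L\le\mu_g/\mu_t=\tau+o(1)$. Moreover, $K=o(n)$.*

**PROOF.** The first inequality is immediate from the formula for $\Phi$. The rest of (i) follows from $\mu_h\le\mu_g$, $(1+\tau L)^{1/L}\to1$ and $n^{1/L}=e^2$.

Since $\Phi\to\infty$ as $\mu\to0$, the root $\mu_t$ exists, is at most $\mu$, and satisfies $\partial\Phi/\partial\mu\le0$. This last condition says that $(\mu_t/\mu_h)^L\le\mu_g/\mu_t$. The defining equation then gives $\mu_g/\mu_t=\tau+\mathcal O(1/L)$. Hence $\sum v_i^2$ and $\sum v_i^{-2L}$ are $\mathcal O(n)$, and $1/v_{\min}=\mathcal O(1)$ by (i). Thus $K=\mathcal O(n/\log n)$. □

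In particular, the targets of the hybrid algorithm never increase.

## 3. The problems and their starting points

Let $n=2m$ and let $M\in R^{m\times m}$ be skew-symmetric. We take

$$A=(-M\ \ I),\qquad b=\mathbf 1,\qquad c=(\mathbf 1,\mathbf 0).$$

If $u>0$ and $t=\mathbf 1+Mu>0$, then $x=(u,t)$, $y=-u$, $s=(t,u)$ is strictly feasible, and $xs=(w,w)$ with $w=ut$. The matrix $J=\operatorname{diag}(t)+\operatorname{diag}(u)M$ is nonsingular. By uniqueness in (2.1), a step preserves this form, and its increments satisfy

$$J\,\delta u=t\,\delta u+u\,\delta t=r(w),\qquad r(\xi):=\beta\xi^{-p}-\alpha\xi,\quad \beta:=\alpha\mu^{1+p}. \tag{3.1}$$

Our matrices are block diagonal. They consist of one or two *locks* and a zero block, whose indices we call *free*. At a free index $t=1$ and $w=u$.

Put $R=\lfloor(m\eta^5/12)^{1/2}\rfloor$. A lock has the following indices:

- five *groups*, of sizes $N_1=N_2=R^2/\eta^3$, $N_3=N_4=R^2/\eta^2$ and $N_5=R^2/\eta$;
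- one *link*;
- a *ring* of $R$ indices, numbered modulo $R$.

It therefore has at most $\eta^2m/2$ indices.

We only use points that are constant on each group. By symmetry, steps preserve this property. Write $\mathbf u,\mathbf t,\mathbf w\in R^5$ for the values on the groups, $(u_0,t_0)$ for the values of $(u,t)$ at the link, and $(a_j,z_j)$ for those on the ring. Given $\ell\in R^5$, and with $f=u_0/(\rho N_5)$, the lock is defined by

$$\begin{aligned}
t_1&=1+\eta(u_3+u_4)+\eta^2\ell_1f, & t_2&=1-\eta(u_3+u_4)+\eta^2\ell_2f,\\
t_3&=1+u_2-u_1+\eta\ell_3f, & t_4&=1+u_2-u_1+\eta\ell_4f,\\
t_5&=1+\ell_5f, & t_0&=1-\ell^T\mathbf u/\rho+a_0/R,\\
z_j&=1+\eta(a_{j+1}-a_{j-1})\quad(j\ne0), & z_0&=1+\eta(a_1-a_{-1})-u_0/R.
\end{aligned} \tag{3.2}$$

To obtain $M$, spread the coefficient of each $u_i$ equally over the indices of group $i$. The group sizes make the resulting matrix skew-symmetric. Summing the ring equations gives $\sum_j z_j=R-u_0/R$. Hence every strictly feasible point has $u_0<R^2$, that is,

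$$0<f<\eta/\rho. \tag{3.3}$$

Thus $\mathbf t$ is close to $\mathbf 1+B_0\mathbf u$, where $B_0\mathbf u=(0,0,u_2-u_1,u_2-u_1,0)$.

The form $\ell^T\mathbf u$ will stay near zero in the fast runs, whereas steps of the wrong kind drive it up. Since $t_0>0$, it can reach $2\rho$ only if $a_0>R$, and the ring lets $a_0$ grow only slowly.

We use three locks. Each has an initial vector $\mathbf u^\circ$ and a reference vector $\bar{\mathbf u}$. We put $\bar{\mathbf t}=\mathbf 1+B_0\bar{\mathbf u}$, $\bar{\mathbf w}=\bar{\mathbf u}\bar{\mathbf t}$ and $\bar J=\operatorname{diag}(\bar{\mathbf t})+\operatorname{diag}(\bar{\mathbf u})B_0$.

| | Lock A | Lock B | Lock C |
|---|---|---|---|
| $\ell$ | $(-1,3,-2,1,-1)$ | $(22,15,4,0,-41)$ | $(-1,2,3,0,-4)$ |
| $\mathbf u^\circ$ | $(1,2,1,4,7)$ | $(2,5,1,1,3)$ | $(1,3,1,1,2)$ |
| $\bar{\mathbf u}$ | $(1,2,1,4,7)$ | $(2,5,1,1,3)$ | $(2,3,\frac43,\frac43,2)$ |
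| $\bar{\mathbf w}$ | $(1,2,2,8,7)$ | $(2,5,4,4,3)$ | $(2,3,\frac83,\frac83,2)$ |
| $\lambda$ | $(0,2,-1,\frac12,-1)$ | $(23,14,1,0,-41)$ | $(1,0,\frac32,0,-4)$ |

Direct calculation shows that in each case

$$\ell^T\mathbf 1=\ell^T\mathbf u^\circ=\ell^T\bar{\mathbf u}=0,\qquad \lambda^T\bar J=\ell^T,\qquad \lambda_5=\ell_5<0. \tag{3.4}$$

**DEFINITION 2.** Lock A *blocks* the steps with $1\le q\le3$, lock B those with $q\ge3$, and lock C those with $\mu\le1$. The *effort* of a step at a lock is $\sigma=\alpha+\beta w_1^{-p}$.

**LEMMA 3.1.** *There is an absolute constant $c_0>0$ such that every blocked step taken from a point with $\|\mathbf w-\bar{\mathbf w}\|\le c_0$ satisfies*

$$\lambda^Tr(\mathbf w)\ge c_0\sigma,\qquad \|r(\mathbf w)\|\le\sigma/c_0.$$

**PROOF.** The values of $-\lambda^T\bar{\mathbf w}$ for the three locks are $1$, $3$ and $2$. It remains to examine the term $\beta\mathbf w^{-p}$.

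For lock A we have $0\le p\le1$, and

$$\lambda^T\bar{\mathbf w}^{-p}=2^{-p}-7^{-p}+\tfrac12\,8^{-p}\ge\tfrac1{16}.$$

The claim follows by uniform continuity.

For lock B we have $p\ge1$. With $\xi=(2/3)^p\le2/3$,

$$\lambda^T(\bar w_1/\bar{\mathbf w})^{p}=23+14(2/5)^p+(1/2)^p-41\xi\ \ge\ 23+15\xi^3-41\xi\ \ge\ \tfrac19 .$$

Near $\bar{\mathbf w}$ the first entry is strictly the smallest. Hence $(w_1/\mathbf w)^p$ extends continuously to $p\in[1,\infty]$, and uniform continuity applies again.

For lock C we have $\beta\le\alpha$. With $\xi=2^{-p}$,

$$\lambda^T\bar{\mathbf w}^{-p}=\tfrac32(3/8)^p-3\xi\ \ge\ \tfrac32\xi^2-3\xi\ \ge\ -\tfrac32 ,$$

so $\lambda^Tr(\bar{\mathbf w})\ge\alpha/2$. Near $\bar{\mathbf w}$ all entries exceed $1$. Thus $\sigma\le2\alpha$, and $\mathbf w^{-p}$ extends continuously to $p\in[0,\infty]$, which gives the claim. □

The next lemma fixes $\rho$. It shows that blocked steps achieve little while $\ell^T\mathbf u$ is small, however many are taken.

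**LEMMA 3.2.** *There is an absolute constant $\rho>0$ with the following property for all $\eta\le\rho^3$. Consider a finite run of blocked steps that starts with $\|\mathbf u-\bar{\mathbf u}\|\le\rho^2$ and has $\ell^T\mathbf u\le2\rho$ at every iterate. Then $w_1\le5/2$ throughout, and the efforts sum to at most $1/20$.*

**PROOF.** See Appendix A. □

**LEMMA 3.3.** *Let $\eta\le1/200$ and $R\ge5/\eta$. Consider a finite run that starts with $a_j=4$ for all $j$. Suppose that the function $r$ of its $k$th step satisfies $|r|,|r'|\le\gamma_k$ on $[3,5]$, where $\sum_k\gamma_k\le1/2$. If the run ends with $a_0\ge R$, then it has at least $\eta R/4$ steps.*

**PROOF.** See Appendix A. □

Problem $\mathrm{LO}_1$ contains locks A and B, and problem $\mathrm{LO}_2$ contains lock C alone. Their starting points are defined as follows.

- In each lock $u_0=a_j=4$ and $\mathbf u=\mathbf u^\circ$, except that in locks A and C we take $u_1=\eta^{1/L}/t_1$. This is well defined because $t_1$ does not involve $u_1$. It gives $u_1=1+\mathcal O(\eta)$ and $w_1^{-L}=1/\eta$.
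- One free index has the value $e^{-3/2}$.
- Another $\lfloor m/2\rfloor$ free indices have the value $1/(1-\eta)$.
- The remaining free indices, of which there are at least $m/3$, have a common value $\omega$.

By (3.2) and (3.4), these points are strictly feasible.

**LEMMA 3.4.** *In both problems one can choose $\omega\in[2,4\tau]$ so that the starting point lies in $\mathcal N(n,\tau)$ and has $\mu_t=1$ and $\mu_h^{-L}\le2\eta$.*

**PROOF.** Group 1 of lock A or C contributes at most $\eta$ to the mean of $w^{-L}$. The index with value $e^{-3/2}$ contributes $n^{3/4}/m$. All other products are at least $1/(1-\eta)$ and contribute $o(1)$. Hence $\mu_h^{-L}\le2\eta$.

For $\omega=2$ we have $\mu_g<3$, and for $\omega=4\tau$ we have $\mu_g\ge4\tau/3$. Some intermediate $\omega$ therefore gives $\Phi(x,s,1)=(\tau-1)n/2$. Since $\Phi$ is strictly decreasing in $\mu$ on $(0,1]$, we get $\mu_t=1$. Finally, $\mu_g\le\tau+1/L$ and $\mu_h\ge e^{1/L}\ge1+1/L$, so $\mu_g\le\tau\mu_h$. □

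## 4. Iteration bounds

We first follow the fast runs.

**LEMMA 4.1.** *We have $\|M\|=\mathcal O(1)$ and $M\mathbf 1=\mathcal O(\eta)$. If $t\ge1/2$ and $0<u\le4\tau$ on the locks, then $\|J^{-1}\|=\mathcal O(1)$.*

**PROOF.** Let $M_0$ retain only the terms $u_2-u_1$ and $-\ell^T\mathbf u/\rho$ of (3.2). Then $\|M_0\|=\mathcal O(1)$ and $\|M-M_0\|=\mathcal O(\eta)$, and $M_0\mathbf 1=0$ by (3.4).

For every diagonal $D$ we have $(DM_0)^3=0$. Hence $\operatorname{diag}(t)+\operatorname{diag}(u)M_0$ has an inverse of norm $\mathcal O(1)$. It differs from $J$ by $\mathcal O(\eta)$. □

**LEMMA 4.2.** *In both problems, the first step of the hybrid algorithm is an SR step of size $\eta+o(1)$, and it decreases the gap. After it, all products are at least $1-o(1)$, and $\mu_t=1+\mathcal O(\eta)$. Up to $\mathcal O(\eta)$, the links and rings then have $u=4$ and $t=1$, and the values of $\mathbf u$ in locks A, B and C are respectively*

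$$(2,2,\tfrac32,6,7),\qquad(2,5,1,1,3),\qquad(2,3,\tfrac43,\tfrac43,2).$$

**PROOF.** Initially $v_{\min}^2=e^{-3/2}$, so the SR direction is chosen, and $r(w)=\alpha(w^{-L}-w)$.

Suppose that $\alpha=\eta+o(1)$. Then $r(w)=1+\mathcal O(\eta)$ on group 1 of lock A or C, and $r(w)=\mathcal O(\eta)$ on all other lock indices. Let $d$ vanish on links and rings, and let its group values in locks A, B and C be

$$(1,0,\tfrac12,2,0),\qquad\mathbf 0,\qquad(1,0,\tfrac13,\tfrac13,0).$$

Each of these vectors is orthogonal to the corresponding $\ell$. Substitution gives $Jd=r(w)+\mathcal O(\eta)$ on the locks. By Lemma 4.1, $\delta u=d+\mathcal O(\eta)$ there. This yields the stated values, and all lock products become at least $3/2-\mathcal O(\eta)$.

For $\alpha=\eta$, every free value becomes at least $1$. The new point is thus strictly feasible, and all its products are at least $1$. By (2.2) and Lemma 3.4,

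$$\frac2n\,\Phi(x^+,s^+,1)\le\mu_g^+-1\le(1-\eta)(\tau+o(1))+2\eta^2-1\le\tau-1-\eta.$$

Since $K=o(n)$, the size $\eta$ is admissible.

Conversely, a step of size $\alpha$ changes the value $1/(1-\eta)$ to $(1-\alpha(1-o(1)))/(1-\eta)$. By Lemma 2.1(i), admissibility forces this to be at least $1-o(1)$, so $\alpha\le\eta+o(1)$. The assertions about the gap and $\mu_t$ now follow from (2.2) and Lemma 2.1(ii). □

**LEMMA 4.3.** *Suppose that a strictly feasible point and a number $0<\mu\le2$ satisfy, on the locks,*

$$t\ge\tfrac12,\qquad u\le2\tau\mu,\qquad(u-\mu\mathbf 1)(t-\mathbf 1)=\mathcal O(\eta\mu).$$

(a) *If $\mu=\mu_g/\tau$, then full Newton steps with targets $\mu_g/\tau$ can be taken indefinitely, and all later iterates satisfy $xs=\mu_g(\mathbf 1+\mathcal O(\eta))$.*

(b) *If $\mu=\mu_t$, $v_{\min}^2\ge e^{-1}$, and $w\ge\frac54\mu$ on the locks, then the hybrid algorithm takes only Newton steps from this point on. Each divides the gap by at least five.*

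**PROOF.** Put

$$\chi=\eta+\|(u-\mu\mathbf 1)(t-\mathbf 1)\|/\mu.$$

We analyse one step, replacing the hypothesis $\chi=\mathcal O(\eta)$ by the assumption that $\chi$ is below a small constant depending on $\tau$ and $\rho$.

Let $(\hat u,\hat t)$ be the result of the full Newton step. Rearranging (3.1) gives

$$J(\hat u-\mu\mathbf 1)=(u-\mu\mathbf 1)(t-\mathbf 1)-\mu\,u\,(M\mathbf 1).$$

By Lemma 4.1, $\hat u=\mu(\mathbf 1+\mathcal O(\chi))$ and $\hat t=\mathbf 1+M\hat u=\mathbf 1+\mathcal O(\mu\chi)$. In particular, the full step is strictly feasible. A step of size $\alpha$ gives

$$w^+=\mu\mathbf 1+(1-\alpha)(w-\mu\mathbf 1)+\alpha^2(\hat u\hat t-\mu\mathbf 1),\qquad\mu_g^+=\mu+(1-\alpha)(\mu_g-\mu). \tag{4.1}$$

The vector $\hat u\hat t-\mu\mathbf 1$ vanishes on the free indices, and its norm is at most $C_1\mu\chi$ for a constant $C_1$.

In case (b), try $\alpha=1-4C_1\chi$. Then $w^+\ge\mu$ on the locks, while on the free indices $w^+$ lies between $w$ and $\mu$. Hence

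$$(\mu/\mu_h^+)^L\le1+(\mu/\mu_h)^L=\mathcal O(1),\qquad \mu_g^+=\mu(1+\mathcal O(\chi)).$$

This gives $\Phi(x^+,s^+,\mu)=\mathcal O(\chi n)$, so this size is admissible. On the other hand, (4.1) and Lemma 2.1 show that every admissible size is at most $1+o(1)$.

In both cases, therefore, the step taken has $\alpha=1+\mathcal O(\chi)$. It follows that, on the locks,

$$u^+=\mu(\mathbf 1+\mathcal O(\chi)),\qquad t^+=\mathbf 1+\mathcal O(\mu\chi).$$

Also $\mu_g^+=\mu(1+\mathcal O(\chi))\le\mu_g/5$, and the next target is $\mu^+=\mu(1+\mathcal O(\chi))/\tau\le\mu/5$.

Thus $t^+\ge1/2$, $u^+\le2\tau\mu^+$ and $w^+\ge\frac54\mu^+$ on the locks. In case (b), Lemma 2.1(i) shows that the new $v_{\min}^2$ is at least $5(e^{-2}-o(1))>e^{-1}$. Finally, for a constant $C_2$,

$$\chi^+\le\eta+C_2\mu\chi\le(1+C_2\mu)\chi .$$

The successive targets sum to at most $5/2$. By induction, $\chi$ never exceeds $e^{3C_2}$ times its initial value. It therefore remains $\mathcal O(\eta)$, and the argument applies to every step. □

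We now turn to the slow runs.

**LEMMA 4.4.** *Consider a run from the starting point of one of the problems. In $\mathrm{LO}_1$, assume that one of the two locks blocks every step. In $\mathrm{LO}_2$, assume that the first step is that of Lemma 4.2 and that lock C blocks every later step. If the run halves the gap, then it has at least $\eta R/4$ steps.*

**PROOF.** The blocked steps begin at a point with $\mathbf u=\bar{\mathbf u}+\mathcal O(\eta)$. For small $\eta$ this gives $\|\mathbf u-\bar{\mathbf u}\|\le\rho^2$ and $\ell^T\mathbf u<2\rho$.

Suppose that $\ell^T\mathbf u<2\rho$ at all later iterates. By Lemma 3.2, the sizes of the blocked steps sum to at most $1/20$. By (2.2), the gap then retains at least the fraction $(1-2\eta)\cdot19/20$ of its initial value, a contradiction.

Hence some step first reaches $\ell^T\mathbf u\ge2\rho$. Shorten it so that equality holds, and discard the later steps. Lemma 3.2 applies to the blocked steps that remain. At the last point, $t_0>0$ gives $a_0>R$.

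For a blocked step, $w_1\le5/2$ implies $\beta3^{-p}\le(5/6)^p\beta w_1^{-p}$. Since $p(5/6)^p\le3$, we obtain $|r|,|r'|\le5\sigma$ on $[3,5]$. For the first step in $\mathrm{LO}_2$, both are at most $10\eta$. These bounds sum to at most $1/4+10\eta\le1/2$, so Lemma 3.3 applies. □

**THEOREM 4.5.** *For every $\tau\ge6$ there are $\kappa>0$ and $n_0$ such that, for all even $n\ge n_0$, the following holds for $\mathrm{LO}_1$ and its starting point in $\mathcal N(n,\tau)$.*

(i) *The hybrid algorithm takes one SR step and then only Newton steps, each of which divides the gap by at least five. For $0<\epsilon\le(x^0)^Ts^0$, it stops within $2+\log_5((x^0)^Ts^0/\epsilon)$ iterations.*

(ii) *Every run whose degrees all lie in $[1,3]$, or all lie in $[3,\infty)$, needs at least $\kappa\sqrt n$ steps to halve the gap. In particular, this holds for every run of fixed degree $q\ge1$, with arbitrary targets and step sizes.*

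**PROOF.** By Lemma 4.2, after the first step we have $\mu_t=1+\mathcal O(\eta)$ and $v_{\min}\ge1-o(1)$. On the locks, $u\le7+\mathcal O(\eta)$ and $w\ge3/2-\mathcal O(\eta)$. Every lock index has $t=1+\mathcal O(\eta)$, except in groups 3 and 4 of lock B, where $t=4+\mathcal O(\eta)$ and $u=\mu_t+\mathcal O(\eta)$. Lemma 4.3(b) now proves (i).

A run as in (ii) is blocked throughout by lock A or by lock B. Lemma 4.4 proves (ii), because $R$ is of order $\sqrt n$. □

**THEOREM 4.6.** *For every $\tau\ge6$ there are $\kappa>0$ and $n_0$ such that, for all even $n\ge n_0$, the following holds for $\mathrm{LO}_2$ and its starting point in $\mathcal N(n,\tau)$.*

(i) *Full Newton steps with targets $\mu_g/\tau$ can be taken indefinitely. Each divides the gap by $\tau$ and yields a point with $xs\ge\frac12\mu_g\mathbf 1$.*

(ii) *The hybrid algorithm needs at least $\kappa\sqrt n$ iterations to halve the gap.*

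**PROOF.** Initially $\mu_g/\tau=1+o(1)$, and $u\le4$ on the lock. Every lock index has $t=1+\mathcal O(\eta)$, except in groups 3 and 4, where $t=3+\mathcal O(\eta)$ and $u=1$. Hence Lemma 4.3(a) proves (i).

The targets of the hybrid algorithm start at $1$ and never increase, so lock C blocks its steps. Lemma 4.4 proves (ii). □

**REMARK 3.** The starting point satisfies $xs\ge\mu_g\mathbf 1/(5\tau)$. Consider the classical long-step algorithm [11] with centering parameter $1/\tau$, which takes the largest $\alpha\le1$ preserving this inequality. It takes exactly the steps of Theorem 4.6(i).

## 5. Concluding remarks

A single change of direction can save a factor of order $\sqrt n$ over every fixed barrier degree. A single SR step can also cost such a factor where the classical algorithm would have been fast. The second example shows, in addition, that the bound of [8] for a constant reduction of the gap is sharp up to a factor $\log n$.

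The results are asymptotic, and we have not tried to make $\kappa$ or $n_0$ realistic. They do not cover higher-order corrections or unequal primal and dual step sizes. We also leave open whether the separation of Theorem 4.5 can occur from a perfectly centred starting point, where all the directions (2.1) are parallel.

## Appendix A. Proofs

**PROOF OF LEMMA 3.2.** In this proof all implied constants are absolute, and $\rho$ is taken sufficiently small. Put $\theta=\rho^{2/3}$. By (3.2),

$$\mathbf t=\mathbf 1+B\mathbf u+f\mathbf g,$$

with a fixed matrix $B=B_0+\mathcal O(\eta)$ and a fixed vector $\mathbf g=\ell_5\mathbf e_5+\mathcal O(\eta)$. By (3.3), $0<f<\rho^2$. Consequently, whenever $\mathbf u-\bar{\mathbf u}=\mathcal O(\theta)$,

$$\mathbf w-\bar{\mathbf w}=\bar J(\mathbf u-\bar{\mathbf u})+\mathcal O(\theta^2). \tag{A.1}$$

We prove by induction that all iterates satisfy $\|\mathbf u^k-\bar{\mathbf u}\|\le\theta$. Suppose that this holds up to index $k$, and consider a step leaving any of these iterates. By (3.1),

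$$\delta\mathbf u=(\bar J^{-1}+\mathcal O(\theta))\,(r(\mathbf w)-\delta f\,\mathbf u\mathbf g),\qquad\delta\mathbf t=B\,\delta\mathbf u+\delta f\,\mathbf g. \tag{A.2}$$

Since $\ell^T\bar J^{-1}=\lambda^T$ and $|\delta f|\le\rho^2$, Lemma 3.1 gives

$$\ell^T\delta\mathbf u\ge\tfrac12c_0\sigma-\mathcal O(\rho^2).$$

By hypothesis, $\ell^T\delta\mathbf u\le2\rho-\ell^T\mathbf u=\mathcal O(\theta)$. Hence $\sigma=\mathcal O(\theta)$ and $\delta\mathbf u=\mathcal O(\theta)$.

Now $\bar J\mathbf e_5=\mathbf e_5$ and $B_0\mathbf e_5=0$, so (A.2) also gives

$$\delta\mathbf u=\mathcal O(\sigma)-\delta f\,(\bar u_5\ell_5\mathbf e_5+\mathcal O(\theta)),\qquad\delta\mathbf t=\mathcal O(\sigma)+\delta f\,(\ell_5\mathbf e_5+\mathcal O(\theta)).$$

The products therefore change by

$$\delta\mathbf w=r(\mathbf w)+\delta\mathbf u\,\delta\mathbf t=r(\mathbf w)+\mathcal O(\theta\sigma)-(\delta f)^2(\bar u_5\ell_5^2\,\mathbf e_5+\mathcal O(\theta)).$$

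As $\lambda_5<0$, the last term can only increase $\lambda^T\mathbf w$. For an absolute constant $c_1>0$ we obtain

$$\lambda^T\delta\mathbf w\ge c_1(\sigma+(\delta f)^2),\qquad\|\delta\mathbf w\|=\mathcal O(\sigma+(\delta f)^2). \tag{A.3}$$

Let $S$ be the sum of $\sigma+(\delta f)^2$ over the steps up to iterate $k+1$. We already know that $\mathbf u^{k+1}-\bar{\mathbf u}=\mathcal O(\theta)$, so (A.1) applies at that iterate. It also gives $\mathbf w^0-\bar{\mathbf w}=\mathcal O(\theta^2)$. By (A.3) and (3.4),

$$c_1S\le\lambda^T(\mathbf w^{k+1}-\mathbf w^0)=\ell^T\mathbf u^{k+1}+\mathcal O(\theta^2)\le3\rho.$$

Thus $S=\mathcal O(\rho)$, and $\mathbf w^{k+1}-\bar{\mathbf w}=\mathcal O(\rho)$ by (A.3). Using (A.1) once more, $\|\mathbf u^{k+1}-\bar{\mathbf u}\|=\mathcal O(\rho)\le\theta$. This completes the induction. For small $\rho$, the same estimates give $S\le1/20$ and $w_1\le5/2$. □

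**PROOF OF LEMMA 3.3.** Define a reference value $\bar a$, initially $4$, by the update $\bar a^+=\bar a+r(\bar a)$. It stays in $[7/2,9/2]$. Put $d_j=a_j-\bar a$, and let $|j|$ be the cyclic distance from $j$ to $0$. We claim that after $k$ steps

$$|d_j|\le2^{6k-|j|}\quad\text{whenever }|j|\ge6k+2. \tag{A.4}$$

This is clear for $k=0$. Assume it for $k$, and take $j$ with $|j|\ge6k+3$. Then $|d_{j-1}|$, $|d_j|$ and $|d_{j+1}|$ are at most

$$h_j:=2^{6k+1-|j|}\le\tfrac14.$$

It follows that $|z_j-1|\le h_j/100$. The product $\xi_j=a_jz_j$ satisfies $|\xi_j-\bar a|\le1.05\,h_j$, and so lies in $[3,5]$.

At this index, (3.1) reads

$$z_ja_j^++a_jz_j^+=2\xi_j+r(\xi_j). \tag{A.5}$$

Strict feasibility of the new point gives $0<a_j^+<11$, so $|d_j^+|\le8$. We can also rewrite (A.5) as

$$z_jd_j^++\eta a_j(d_{j+1}^+-d_{j-1}^+)=2(\xi_j-\bar a)+r(\xi_j)-r(\bar a)-d_j-(z_j-1)\bar a^+.$$

The right-hand side is at most $3.7\,h_j$ in absolute value. Therefore

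$$|d_j^+|\le4h_j+\tfrac1{16}\max(|d_{j-1}^+|,|d_{j+1}^+|). \tag{A.6}$$

Let $Q$ be the maximum of $2^{|j|-6k}|d_j^+|$ over $|j|\ge6k+3$; if there are no such indices, there is nothing to prove. If the maximum is attained where $|j|=6k+3$, then $Q\le64$. Otherwise (A.6) gives $Q\le8+Q/8$. In both cases $Q\le2^6$, which proves (A.4) for $k+1$.

Now suppose that the run has $k<\eta R/4$ steps. Then $6k+2\le R/2$, and (A.4) gives $a_{6k+2}\le5$. The inequalities $z_j>0$ for $j=1,3,\dots,6k+1$ say that $a_{j-1}<a_{j+1}+1/\eta$. Adding them yields

$$a_0<5+\frac{3k+1}{\eta}<5+\frac1\eta+\frac{3R}4\le R,$$

a contradiction. □
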